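# Sharp Memory Bounds for Generic Finite Population LQG Social Control with Correlated Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory an agent needs in the infinite-horizon, finite-population linear quadratic Gaussian (LQG) social control problem with multiplicative noise. For independent noises, the optimal decentralized strategy studied by Guo, Wang and Wang is a state feedback plus a deterministic signal, so it stores nothing about the past. We let the noises of different agents have correlation $\rho\in(0,1)$. We assume stabilizability and a strict matrix inequality that allows indefinite weights. For almost all such problems with state dimension $n$, two sharp laws hold as the permitted loss $\varepsilon$ tends to zero. First, the least order of a linear controller is $n\sqrt{\log(1/\varepsilon)/\log(1/\rho)}+O(1)$. Second, if a linear state feedback is supplemented by an arbitrary automaton reading the agent's own noise, the least entropy of the automaton's state is $(n/3+o(1))\log^{3/2}(1/\varepsilon)/\log^{1/2}(1/\rho)$. Nonlinear controllers with a fixed Lipschitz bound need at least $2/3-o(1)$ times the linear order. All assumptions are verified for an explicit scalar family.

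## 1 Introduction

In decentralized social control, cooperating agents minimize the sum of their costs while each uses only its own information. Such a strategy can be implemented only if an agent can store what the strategy needs. This paper gives matching lower and upper bounds on that storage when the agents' noises contain a common shock.

### 1.1 Finite population social control

Huang, Caines and Malhamé [2] constructed decentralized strategies that become optimal as the population grows. Wang et al. [3] found exactly optimal decentralized strategies for a finite population, and Liang et al. [4] treated discrete time with indefinite weights. Guo, Wang and Wang [1] gave a model-free method for the two algebraic Riccati equations (AREs) that define these strategies.

The controller learned in [1] has the form $u_k=K(x_k-\mathbb Ex_k)+\bar K\,\mathbb Ex_k$. This form rests on independence of the agents' noises, under which the best estimate of another agent's state is its mean. We ask how small the controller can remain when independence is dropped.

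### 1.2 Memory of decentralized controllers

With correlated information, an agent must forecast the forecasts of the others [5]. Whittle and Rudge [6] gave a team whose best linear strategy has no finite-dimensional realization, so the qualitative phenomenon is old. Finite-order optimal controllers are known under mean field sharing [7], and for decoupled agents with additive noise on an acyclic graph [8]. Controllers with a fixed memory dimension are optimized in [9], and large teams with a common hidden state are studied in [10]. We know of no earlier matching bounds on the memory needed for a prescribed loss in the present problem.

Our proofs use several classical ideas: Hermite expansions [11], the rank argument of realization theory [12] and its approximate form [13], Blaschke products as a tool for widths [14], the Shannon lower bound [15], and Mahler's coefficient inequality [16].

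### 1.3 Contribution

Put $L=\log(1/\varepsilon)$ and $\Lambda=\log(1/\rho)$. All results require stabilizability and a convexity condition (Assumption 1). The lower bounds also require nondegeneracy conditions (Assumptions 2 and 3).

(1) The best linear strategy of order $r$ has loss $\rho^{(r/n)^2+O(r)}$. The lower bound allows time-varying and agent-dependent controllers. It is matched by one time-invariant controller used by all agents (Theorems 1 and 2).

(2) An automaton added to a linear state feedback needs state entropy $(n/3+o(1))L^{3/2}\Lambda^{-1/2}$, and this amount suffices (Theorems 3 and 4). No regularity of the automaton is assumed. The same argument bounds the order of uniformly Lipschitz nonlinear controllers (Corollary 1).

(3) For every population size $N\ge2$ and every $\rho\in(0,1)$, the nondegeneracy conditions hold for almost all data satisfying Assumption 1 (Theorem 5).

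### 1.4 Notations

We write $|x|_M^2=x^TMx$, and $\|y\|^2=\sum_{k\ge0}\mathbb E|y_k|^2$ for a process $y$. The first coordinate vector is $e_1$, and $\mathbf 1$ is the vector of ones. Shannon entropy is $H$ and differential entropy is $\operatorname{Ent}$. Logarithms are natural. The letter $c$ denotes a positive constant that may change between occurrences. Constants and asymptotic terms may depend on the problem data, $N$ and $\rho$.

## 2 Problem Formulation

There are $N\ge2$ agents with a common deterministic initial state $x_0$ and dynamics
$$x^j_{k+1}=Ax^j_k+Bu^j_k+(Cx^j_k+Du^j_k)w^j_k,\qquad x_k^j\in\mathbb R^n,\ u_k^j\in\mathbb R^m. \tag{1}$$
The vectors $(w^1_k,\dots,w^N_k)$ are independent over time and centered Gaussian, with unit variances and pairwise correlation $\rho\in(0,1)$. With $x^{(N)}_k=\frac1N\sum_jx^j_k$ and symmetric $Q,R$, the social cost is
$$J_{\rm soc}(u)=\sum_{j=1}^N\sum_{k\ge0}\mathbb E\big(|x^j_k-\Gamma x^{(N)}_k|_Q^2+|u^j_k|_R^2\big). \tag{2}$$

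As in [1], agent $j$ knows $\mathcal F^j_k=\sigma(w^j_0,\dots,w^j_{k-1})$. A strategy is *admissible* if each $u^j_k$ is $\mathcal F^j_k$-measurable and $z^j=(x^j,u^j)$ satisfies $\|z^j\|<\infty$. Only admissible strategies are considered. The *loss* of $u$ is
$$\Delta(u)=\tfrac1N\big(J_{\rm soc}(u)-\inf J_{\rm soc}\big).$$
We omit $j$ when discussing one agent. In both definitions below, all coefficients may depend on the agent.

**Definition 1.** A strategy is *linear of order $r$* if
$$u_k=F_kx_k+G_k\xi_k+\eta_k,\qquad \xi_{k+1}=\Phi_k(w_k)\,[x_k^T,\ \xi_k^T,\ 1]^T\in\mathbb R^r. \tag{3}$$
Here $F_k,G_k,\eta_k,\xi_0$ are deterministic, and $\Phi_k$ is any square-integrable matrix function.

**Definition 2.** A strategy is *digital* if
$$u_k=F_kx_k+g_k(\mu_k),\qquad \mu_{k+1}=f_k(\mu_k,w_k). \tag{4}$$
Here $\mu_k$ lies in a countable set, $F_k,\mu_0$ are deterministic, and $f_k,g_k$ are arbitrary measurable maps. The *memory* of the strategy is $\sup_{j,k}H(\mu_k^j)$.

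The automaton does not read $x_k$. This prevents it from using the real-valued plant state as free storage.

**Problem 1.** Find the least order $r(\varepsilon)$ of a linear strategy with loss at most $\varepsilon$.

**Problem 2.** Find the infimum $b(\varepsilon)$ of the memory of digital strategies with loss at most $\varepsilon$.

## 3 Main results for Problem 1

We first describe the exact optimum. We then bound its distance from every strategy of order $r$ and construct a strategy that matches the bound.

### 3.1 The decentralized social optimum

Let $\bar Q=(I-\Gamma)^TQ(I-\Gamma)$.

**Assumption 1.** Some feedback $u=Kx$ makes (1) mean-square stable. There is a symmetric $X$ such that $W(Q)>0$ and $W(\bar Q)>0$, where
$$W(S)=\operatorname{diag}(S-X,R)+[A\ B]^TX[A\ B]+[C\ D]^TX[C\ D].$$

If $Q,\bar Q,R>0$, one may take $X=0$. For symmetric $P,P'$, put
$$\Upsilon=R+B^TPB+D^TP'D,\qquad M=B^TPA+D^TP'C,$$
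$$\mathcal R(P,P')=A^TPA+C^TP'C-M^T\Upsilon^{-1}M.$$
With $\rho^\infty=0$ and $\infty+1=\infty$, consider
$$P_d=Q_d+\mathcal R(P_d,P_{d+1}),\qquad Q_d=Q+\tfrac{1+(N-1)\rho^d}{N}(\bar Q-Q),\qquad 0\le d\le\infty. \tag{5}$$
Let $\Upsilon_d$ and $K_d$ be $\Upsilon$ and $-\Upsilon^{-1}M$ evaluated at $(P_d,P_{d+1})$. Set $A_d=A+BK_d$, $C_d=C+DK_d$ and $\tilde P_d=P_d-X$. Completing the square gives, for $z=(x,u)$,
$$|z|^2_{W(Q_d)}+|Ax+Bu|^2_{\tilde P_d}+|Cx+Du|^2_{\tilde P_{d+1}}=|x|^2_{\tilde P_d}+|u-K_dx|^2_{\Upsilon_d}. \tag{6}$$

Each $W(Q_d)$ is a convex combination of $W(Q)$ and $W(\bar Q)$. Hence any bounded solution with $P_d\ge X$ has $\tilde P_d\ge c^{-1}I$ and $\Upsilon_d\ge c^{-1}I$, and for some $\gamma_0<1$,
$$A_d^T\tilde P_dA_d+C_d^T\tilde P_{d+1}C_d\le\gamma_0^2\tilde P_d\qquad(0\le d\le\infty). \tag{7}$$

We regard $\theta=(A,B,C,D,Q,\bar Q,R,x_0)$ as the data, with $\bar Q$ a free symmetric matrix. Assumption 1 defines an open set $\Theta$ of data.

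**Lemma 1.** *Under Assumption 1, (5) has a unique bounded solution with $P_d\ge X$, and it does not depend on $X$. There is a function $P(s)$, analytic near $0$, with $P_d=P(\rho^d)$ for all large $d\le\infty$. Each point of $\Theta$ is the center of a complex ball on which all $P_d$, all $K_d$ and $P'(0)$ extend holomorphically in $\theta$, with bounds independent of $d$.*

*Proof.* We use the standard fact that a stabilizable stochastic ARE with positive definite stage weight has a positive definite, stabilizing solution [17]. The weight $W(Q_\infty)$ gives $\tilde P_\infty>0$.

Consider the Banach space of series $Y(s)=\sum_pY_ps^p$ with complex symmetric coefficients and $\sum_p|Y_p|<\infty$. The equation
$$Y(s)=Q_\infty+\tau s\tfrac{N-1}N(\bar Q-Q)+\mathcal R\big(Y(s),Y(\rho s)\big)$$
is holomorphic in $(Y,\tau,\theta)$ near its solution $Y=P_\infty$, $\tau=0$. Its linearization acts on $Y_p$ as $I-\mathcal L_{\rho^p}$, where
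$$\mathcal L_t(Y)=A_\infty^TYA_\infty+tC_\infty^TYC_\infty.$$
For $0\le t\le1$ these maps are positive, and $\mathcal L_t^k(I)\le\mathcal L_1^k(I)$ decays geometrically. So the inverses of $I-\mathcal L_t$ are uniformly bounded.

The implicit function theorem now gives a solution $Y$ close to $P_\infty$. It is holomorphic in $(\tau,\theta)$ and real for real arguments. Fix a small $\tau=\rho^{d_1}$ and set $P(s)=Y(s/\tau)$. Then $P_d=P(\rho^d)>X$ solves (5) for $d_1\le d\le\infty$.

For $d=d_1-1,\dots,0$, equation (5) is a deterministic ARE for $\tilde P_d$ with weight $W(Q_d)+[C\ D]^T\tilde P_{d+1}[C\ D]>0$. The pair $(A,B)$ is stabilizable because $A_\infty$ is stable. The stabilizing solution therefore exists, and it is holomorphic in $\theta$ by the implicit function theorem.

Finally, let $\check P_d$ be another bounded solution, lying above some $X$ allowed by Assumption 1. Its version of (6), with $u=K_dx$, yields
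$$\check P_d-P_d\le A_d^T(\check P_d-P_d)A_d+C_d^T(\check P_{d+1}-P_{d+1})C_d.$$
By (7), a bound $\check P_d-P_d\le t\tilde P_d$ for all $d$, with $t\ge0$, improves to the same bound with $\gamma_0^2t$. Thus $\check P_d\le P_d$. Exchanging the two solutions gives equality. □

For a square-integrable function $y$ of one agent's noise, let $y^{[d]}$ be its Hermite component of total degree $d$, with $y^{[-1]}=0$. Components of different degrees are orthogonal. If $y$ is $\mathcal F_k$-measurable, then so is $y^{[d]}$, and $(yw_k)^{[d]}=y^{[d-1]}w_k$. For different agents $i,j$, Mehler's formula [11] states that
$$\mathbb E[f(w^i)g(w^j)]=\sum_d\rho^d\,\mathbb E[f^{[d]}(w^i)g^{[d]}(w^i)].$$

**Lemma 2.** *Under Assumption 1, the unique optimal strategy is given for each agent by*
$$\hat u_k=\sum_{d}K_d\hat x_k^{[d]},\qquad \hat x^{[d]}_{k+1}=A_d\hat x^{[d]}_k+w_kC_{d-1}\hat x_k^{[d-1]}. \tag{8}$$
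*Every strategy satisfies*
$$c^{-1}\Delta(u)\le\frac1N\sum_j\|z^j-\hat z^j\|^2\le c\,\Delta(u). \tag{9}$$

*Proof.* Telescoping $\mathbb E|x^j_k|_X^2$ gives
$$J_{\rm soc}=N|x_0|_X^2+\sum_k\mathbb E\Big[\sum_j|z^j_k-z_k^{(N)}|^2_{W(Q)}+N|z^{(N)}_k|^2_{W(\bar Q)}\Big].$$
The last sum is a squared Hilbert norm equivalent to $\sum_j\|z^j\|^2$. The admissible trajectories form a nonempty closed affine space. So the minimizer is unique, and Pythagoras' theorem gives (9).

By uniqueness and exchangeability, all agents apply the same function to their own noise at the optimum. For any strategy with this symmetry, Mehler's formula gives
$$J_{\rm soc}/N=|x_0|_X^2+\sum_{k,d}\mathbb E|z_k^{[d]}|^2_{W(Q_d)}.$$
Put $V_k=\sum_d\mathbb E|x_k^{[d]}|^2_{\tilde P_d}$. Apply (6) to each $z_k^{[d]}$, take expectations and sum over $d$. The second and third terms on the left add up to $V_{k+1}$. Summing over $k$ gives
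$$J_{\rm soc}/N=|x_0|^2_{P_0}+\sum_{k,d}\mathbb E|u_k^{[d]}-K_dx_k^{[d]}|^2_{\Upsilon_d}. \tag{10}$$
Strategy (8) makes the sum vanish. It is admissible because (7) gives $V_{k+1}\le\gamma_0^2V_k$. □

**Remark 1.** At $\rho=0$, all levels $d\ge1$ of (5) coincide. Then $P_\infty$ and $P_0$ are the matrices $P$ and $P+\bar P$ of [1]. The optimum is $K_\infty x_k$ plus a deterministic signal, so $r(\varepsilon)=b(\varepsilon)=0$.

### 3.2 A lower bound on the order

Let $\mathsf K(s)$, $\mathsf A(s)$ and $\mathsf C(s)$ be the gain and closed-loop matrices formed from $(P(s),P(\rho s))$.

**Assumption 2.**

(i) For $1\le d\le\infty$, the matrices $A_d,C_d$ are invertible and $(e_1^T,A_d)$ is observable.

(ii) The vectors $A_1^{n-1-i}C_0A_0^ix_0$, $0\le i<n$, are linearly independent.

(iii) The matrices $A_d$, $1\le d\le\infty$, have simple eigenvalues and pairwise disjoint spectra. Each eigenvalue $\lambda_i(s)$ of $\mathsf A(s)$ has $\lambda_i'(0)\ne0$.

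Fix $h\ge1$ and let $k=nh$. Let $\mathcal O_d$ be the $k\times n$ matrix with rows $e_1^TA_d^t$, $0\le t<k$. Put $\mathcal O=[\mathcal O_1,\dots,\mathcal O_h]$. By (8), the vector of forecasts of an optimal agent is
$$Z=\big(\mathbb E[e_1^T\hat x_{k+t}\mid\mathcal F_k]\big)_{0\le t<k}=\sum_{d=0}^k\mathcal O_d\hat x_k^{[d]}. \tag{11}$$
Let $Z^u$ be the corresponding vector of conditional expectations under a strategy $u$. By (9) and Jensen's inequality, some agent has
$$\mathbb E|Z-Z^u|^2\le c\,\Delta(u). \tag{12}$$

**Lemma 3.** *Under Assumptions 1 and 2,*
$$\sigma_{\min}(\mathcal O)\ge\rho^{h^2/2+ch},\qquad|\det\mathcal O|\ge\rho^{nh^3/6+ch^2}. \tag{13}$$

*Proof.* Label the eigenvalues $\lambda_{i,d}$ of $A_d$ so that $\lambda_{i,d}=\lambda_i(\rho^d)$ for large $d$. By (7) they lie in the unit disc. Assumption 2(iii) gives
$$|\lambda_{i,d}-\lambda_{i',e}|\ge c^{-1}\quad(i\ne i'),\qquad|\lambda_{i,d}-\lambda_{i,e}|\ge c^{-1}\rho^{\min(d,e)}\quad(d\ne e).$$
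For large $d$ and $e$, this follows from simplicity and $\lambda_i'(0)\neq0$. If one index is bounded, it follows from distinctness and convergence to the spectrum of $A_\infty$.

By observability, the eigenvectors of $A_d$ can be scaled to have first entry $1$. Let $T_d$ be the matrix of these eigenvectors. Since $T_d\to T_\infty$, both $T_d$ and $T_d^{-1}$ are uniformly bounded. The matrix $\mathcal V=\mathcal O\operatorname{diag}(T_1,\dots,T_h)$ is the Vandermonde matrix of the $k$ nodes $\lambda_{i,d}$.

For each $d\le h$ we have $\sum_{1\le e\le h,\,e\ne d}\min(d,e)\le h(h-1)/2$. So the product of the distances from one node to all others is at least $c^{-k}\rho^{h^2/2}$. The entries of $\mathcal V^{-1}$ are coefficients of Lagrange polynomials, hence are at most $2^kc^k\rho^{-h^2/2}$ in modulus. This proves the first bound.

The second follows from the Vandermonde product formula and $\sum_{1\le d<e\le h}d=(h^3-h)/6$. □

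**Theorem 1.** *Under Assumptions 1 and 2, every linear strategy of order $r\ge0$ satisfies*
$$\Delta(u)\ge\rho^{(r/n)^2+c(r+1)}.$$

*Proof.* Let $\Sigma_{t,d}=\mathbb E[\hat x_t^{[d]}(\hat x_t^{[d]})^T]$. By (8),
$$\Sigma_{t+1,d}=A_d\Sigma_{t,d}A_d^T+C_{d-1}\Sigma_{t,d-1}C_{d-1}^T.$$
Assumption 2(ii) says that $\Sigma_{n,1}>0$. By Assumption 2(i) and convergence, the inverses of $A_d,C_d$ are uniformly bounded for $d\ge1$. Induction gives
$$\Sigma_{t,d}\ge e^{-ct}I\qquad(d\ge1,\ t\ge n+d-1). \tag{14}$$

Take $h=\lfloor r/n\rfloor+2$ and $k=nh$. Then $k\ge n+h-1$ and $k>n+r$. Orthogonality in (11), together with (13) and (14), yields
$$\operatorname{Cov}(Z)\ge\sum_{d=1}^h\mathcal O_d\Sigma_{k,d}\mathcal O_d^T\ge\rho^{h^2+ch}I.$$

Under (3), $Z^u$ is an affine function of $(x_k,\xi_k)\in\mathbb R^{n+r}$. Since $k>n+r$, there is a unit vector $a$ for which $a^TZ^u$ is constant. Therefore
$$\mathbb E|Z-Z^u|^2\ge\operatorname{Var}(a^TZ)\ge\rho^{h^2+ch},$$
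and (12) completes the proof. □

### 3.3 A matching strategy

**Theorem 2.** *Under Assumption 1, for every $r\ge n$ there is a time-invariant linear strategy of order at most $r$, the same for all agents, with*
$$\Delta(u)\le\rho^{(r/n)^2-cr}.$$
*If Assumption 2 also holds, then $r(\varepsilon)=n\sqrt{L/\Lambda}+O(1)$ as $\varepsilon\to0$.*

*Proof.* We realize (8) as a contraction in a Hilbert space in which the high levels are nearly linearly dependent, and then project.

For a large $d_0$, expand $\mathsf A(\rho^{d_0-1}s)=\sum_iA^{(i)}s^i$, and expand $\mathsf C$ and $\mathsf K$ in the same way. The quantity
$$\beta=\sum_{i\ge1}\big(|A^{(i)}|+|C^{(i)}|+|K^{(i)}|\big)$$
tends to $0$ as $d_0\to\infty$. Put $s_d=\rho^{d-d_0+1}$ for $d\ge d_0$.

For $\alpha>0$, let $\mathbb H$ consist of the sequences $\zeta=(y_0,\dots,y_{d_0-1};v_0,v_1,\dots)$ in $\mathbb R^n$ with finite norm
$$|\zeta|^2=\sum_{d<d_0}|y_d|^2_{\tilde P_d}+\alpha^2\sum_{p\ge0}|v_p|^2_{\tilde P_\infty}.$$
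With $y_{-1}=0$, define bounded operators
$$\mathbf A\zeta=\Big((A_dy_d)_d;\ \big(\textstyle\sum_iA^{(i)}v_{p+i}\big)_p\Big),$$
$$\mathbf C\zeta=\Big((C_{d-1}y_{d-1})_d;\ \big(\rho^pC_{d_0-1}y_{d_0-1}+\rho^p\textstyle\sum_iC^{(i)}v_{p+i}\big)_p\Big),$$
$$\mathbf K\zeta=\sum_{d<d_0}(K_d-K_\infty)y_d+\sum_{i\ge1}K^{(i)}v_i.$$

Delete from $\mathbf A$ and $\mathbf C$ the terms with $i\ge1$ and the term $\rho^pC_{d_0-1}y_{d_0-1}$. By (7), the map $\zeta\mapsto(\mathbf A\zeta,\mathbf C\zeta)$ then has norm at most $\gamma_0$. The deleted terms have norm $O(\beta+\alpha)$, uniformly in $d_0$. We may therefore fix $d_0$, $\alpha$ and $\gamma<1$ such that
$$|\mathbf A\zeta|^2+|\mathbf C\zeta|^2\le\gamma^2|\zeta|^2. \tag{15}$$

For $d<d_0$, let $\iota_d:\mathbb R^n\to\mathbb H$ be the inclusion into the slot $y_d$. For $d\ge d_0$, let $\iota_da=(0;(s_d^pa)_p)$. Substitution shows that
$$\mathbf A\iota_d=\iota_dA_d,\qquad\mathbf C\iota_d=\iota_{d+1}C_d,\qquad\mathbf K\iota_d=K_d-K_\infty.$$
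Thus $\zeta_k=\sum_d\iota_d\hat x_k^{[d]}$ satisfies
$$\zeta_{k+1}=(\mathbf A+w_k\mathbf C)\zeta_k,\qquad\hat u_k=K_\infty\hat x_k+\mathbf K\zeta_k.$$

Let $\mathbb H_h=\sum_{d<h}\iota_d\mathbb R^n$, which has dimension at most $nh$. Let $\Pi_h$ be the orthogonal projection onto it. Identify $\ell^2$ with the Hardy space of the unit disc. The orthogonal complement of the sequences $(s_e^p)_p$, $d_0\le e<h$, consists of the multiples of the Blaschke product with zeros $s_e$. So for $d\ge h\ge d_0$, the distance from $(s_d^p)_p$ to their span equals
$$\frac1{\sqrt{1-s_d^2}}\prod_{e=d_0}^{h-1}\frac{s_e-s_d}{1-s_es_d}\le c\prod_{e=d_0}^{h-1}s_e\le c\rho^{(h-d_0)^2/2}.$$
Orthogonality of the Hermite components and $\|\hat x\|<\infty$ give, for all $h\ge0$,
$$\|(I-\Pi_h)\zeta\|\le\rho^{h^2/2-c(h+1)}. \tag{16}$$

Take $h=\lfloor r/n\rfloor$ and use the controller
$$u_k=K_\infty x_k+\mathbf K\xi_k,\qquad\xi_{k+1}=\Pi_h(\mathbf A+w_k\mathbf C)\xi_k,\qquad\xi_0=\zeta_0\in\mathbb H_h. \tag{17}$$
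Its error obeys
$$\zeta_{k+1}-\xi_{k+1}=\Pi_h(\mathbf A+w_k\mathbf C)(\zeta_k-\xi_k)+(I-\Pi_h)\zeta_{k+1}. \tag{18}$$
By (15), $\|\zeta-\xi\|\le(1-\gamma)^{-1}\|(I-\Pi_h)\zeta\|$.

The difference $x-\hat x$ follows (1) with feedback $K_\infty$, zero initial state and additional input $\mathbf K(\xi-\zeta)$. By (7) at $d=\infty$, we get $\|z-\hat z\|\le c\|\zeta-\xi\|$. So (17) is admissible, and (9) and (16) give the stated loss. Combining this with Theorem 1 gives the formula for $r(\varepsilon)$. □

**Remark 2.** Simply truncating (5) is much less efficient. Suppose Assumption 2 holds, and use $K_d$ for $d<h$ and $K_\infty$ for $d\ge h$. Since $|K_h-K_\infty|\ge c^{-1}\rho^h$, identity (10) and the argument for (14) give a loss of at least $e^{-ch}$. Truncation thus needs on the order of $L$ levels, whereas (17) needs on the order of $\sqrt L$.

**Remark 3.** The regression data of [1] are moments of a single agent, so they do not depend on $\rho$. More informative data would not remove the obstruction, because Theorem 1 holds when the entire model is known.

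## 4 Main results for Problem 2

A covariance bound does not control nonlinear encoders, since $Z$ might lie near a curved set of small dimension. We exclude this by bounding the differential entropy of $Z$.

### 4.1 Lower bounds for nonlinear strategies

For $k=nh$, the vector $Y_h=(\hat x_k^{[1]},\dots,\hat x_k^{[h]})\in\mathbb R^k$ is a polynomial function of $w=(w_0,\dots,w_{k-1})$. Let $\kappa_h$ be the largest modulus of a coefficient of the polynomial $\det(\partial Y_h/\partial w)$.

**Assumption 3.** $\liminf h^{-3}\log\kappa_h\ge0$ as $h\to\infty$ through the perfect cubes.

**Lemma 4.** *Suppose Assumptions 1–3 hold, and fix $c_1>0$. Let $h$ be the largest cube not exceeding $\sqrt{L/\Lambda}$, and define $Z$ by (11). Suppose a discrete random variable $\mu$, a map $G$ and a subspace $V$ of dimension at most $n$ satisfy*
$$\mathbb E\operatorname{dist}(Z-G(\mu),V)^2\le c_1\varepsilon.$$
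*Then $H(\mu)\ge(n/3-o(1))L^{3/2}\Lambda^{-1/2}$ as $\varepsilon\to0$, uniformly in $\mu,G,V$.*

*Proof.* Let $\mathcal J=\det(\partial Z/\partial w)$. By (11), $\mathcal O^{-1}Z$ is a constant, plus $Y_h$, plus terms of degree greater than $h$. In its Jacobian, a row belonging to $\hat x_k^{[d]}$ is homogeneous of degree $d-1$, plus terms of degree at least $h$. So the homogeneous part of $\mathcal J$ of degree $nh(h-1)/2$ is $\det\mathcal O\cdot\det(\partial Y_h/\partial w)$.

In particular, $\mathcal J$ has a coefficient of modulus $\kappa_h|\det\mathcal O|$, which is positive for small $\varepsilon$. Since $Z$ is affine in each variable, $\mathcal J$ has degree at most $k$ in each variable.

For a standard normal variable $g$, there is an absolute constant $c_0$ with
$$\mathbb E\log|g-a|\ge\log(1+|a|)-c_0\qquad(a\in\mathbb C).$$
Indeed, the negative part has bounded expectation because $g$ has a bounded density. For $|a|\ge2$, the positive part has expectation at least $\mathbb P(|g|\le|a|/2)\log(|a|/2)$.

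Every coefficient of $q(t)=a_0\prod_{i\ge1}(t-a_i)$ has modulus at most $|a_0|\prod_{i\ge1}(1+|a_i|)$. Hence $\mathbb E\log|q(g)|\ge\log|a|-c_0\deg q$ for every coefficient $a$ of $q$. Applying this to one variable at a time gives
$$\mathbb E\log|\mathcal J(w)|\ge\log(\kappa_h|\det\mathcal O|)-c_0k^2.$$

Since $\mathcal J\not\equiv0$, the vector $Z$ has a density $p$. By Bézout's theorem, each point has at most $k^k$ preimages at which $\mathcal J\ne0$. Let $\phi$ be the density of $w$. Jensen's inequality and the change of variables formula give
$$\mathbb E\log\frac{p(Z)|\mathcal J(w)|}{\phi(w)}\le\log\int p(Z(w))|\mathcal J(w)|\,dw\le k\log k.$$
As $\operatorname{Ent}(w)>0$, Lemma 3 now implies
$$\operatorname{Ent}(Z)\ge\log\kappa_h-\tfrac n6\Lambda h^3-ch^2. \tag{19}$$

Enlarge $V$ to dimension $n$. Let $Z'$ be $Z$ minus the projection of $G(\mu)$ onto $V^\perp$. The component of $Z'$ in $V$ has second moment at most $\|\hat x\|^2$. Its component in $V^\perp$ has second moment at most $c_1\varepsilon$. Gaussian laws maximize entropy under such constraints, so
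$$\operatorname{Ent}(Z)-H(\mu)\le\operatorname{Ent}(Z\mid\mu)\le\operatorname{Ent}(Z')\le-\tfrac{k-n}2L+ck.$$
Together with (19), this gives
$$H(\mu)\ge\tfrac n2(h-1)L-\tfrac n6\Lambda h^3+\log\kappa_h-ch^2.$$
Finally $h/\sqrt{L/\Lambda}\to1$, and Assumption 3 gives $\log\kappa_h\ge-o(h^3)$. □

**Theorem 3.** *Under Assumptions 1–3, $b(\varepsilon)\ge(n/3-o(1))L^{3/2}\Lambda^{-1/2}$ as $\varepsilon\to0$.*

*Proof.* Take $k=nh$ as in Lemma 4. Under (4), for $t\ge k$,
$$\mathbb E[x_{t+1}\mid\mathcal F_k]=(A+BF_t)\mathbb E[x_t\mid\mathcal F_k]+B\,\mathbb E[g_t(\mu_t)\mid\mathcal F_k].$$
The last term is a function of $\mu_k$. Hence $Z^u=Tx_k+G(\mu_k)$ for a deterministic matrix $T$ and some map $G$. Apply (12) and Lemma 4, with $V$ the range of $T$. □

The next result covers real-valued memory and nonlinear state feedback. Call a strategy *$\ell$-Lipschitz of order $r$* if
$$u_k=g_k(x_k,\xi_k),\qquad \xi_{k+1}=f_k(x_k,\xi_k,w_k)\in\mathbb R^r,$$
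where $\xi_0$ is deterministic and
$$|\xi_0|,\ |g_k(0)|,\ \operatorname{Lip}g_k\le\ell,\qquad|f_k(0,w)|,\ \operatorname{Lip}f_k(\cdot,w)\le\ell(1+|w|).$$

**Corollary 1.** *Suppose Assumptions 1–3 hold, and fix $\ell$. Every $\ell$-Lipschitz strategy with loss at most $\varepsilon$ has order $r\ge(2/3-o(1))\,n\sqrt{L/\Lambda}$.*

*Proof.* Take $k=nh=O(\sqrt L)$ as in Lemma 4, and put $y=(x_k,\xi_k)$. Composing the closed-loop maps shows that $\mathbb E|y|^2\le e^{ck}$ and that $Z^u=\Psi(y)$ with $\operatorname{Lip}\Psi\le e^{ck}$. Here $c$ depends on $\ell$ but not on $r$.

Round each coordinate of $y$ toward zero on a grid of step $e^{-ck}\sqrt{\varepsilon/(n+r)}$, and call the result $\mu$. Then $|Z^u-\Psi(\mu)|^2\le\varepsilon$.

An integer-valued variable with second moment $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ [15]. Subadditivity and concavity give $H(\mu)\le(n+r)(L/2+ck)$. Now apply (12) and Lemma 4. □

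### 4.2 A matching digital strategy

**Theorem 4.** *Under Assumption 1, $b(\varepsilon)\le\frac n3L^{3/2}\Lambda^{-1/2}+O(L)$ as $\varepsilon\to0$. Consequently, under Assumptions 1–3,*
$$b(\varepsilon)=\Big(\frac n3+o(1)\Big)\frac{\log^{3/2}(1/\varepsilon)}{\log^{1/2}(1/\rho)}.$$

*Proof.* Choose an orthonormal basis of $\mathbb H_h$ adapted to $\mathbb H_1\subset\dots\subset\mathbb H_h$. Put $\delta=\rho^{h^2/2}$. In (17), round each coordinate of $\xi$ toward zero to a multiple of $\delta$, initially and after each update. The resulting strategy is digital.

This rounding does not increase the norm. By (15), the rounding error $\nu_k$ therefore satisfies
$$\mathbb E|\nu_k|^2\le\min\big(nh\delta^2,\ \gamma^{2k}|\zeta_0|^2\big).$$
Hence $\|\nu\|^2\le ch^3\rho^{h^2}$. The error enters (18) as one more input. So $\|\zeta-\xi\|\le\rho^{h^2/2-ch}$ and $\Delta(u)\le\rho^{h^2-ch}$.

For $0\le p<h$, the space $\mathbb H_{p+1}\ominus\mathbb H_p$ has dimension at most $n$. By (16) and the error bound, each coordinate of $\xi_k$ in this space has second moment at most $\rho^{p^2-ch}$. The entropy bound for integer-valued variables gives, for every $k$,
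$$H(\xi_k)\le n\sum_{p<h}\Big(\frac\Lambda2(h^2-p^2)+ch\Big)=\frac n3\Lambda h^3+O(h^2).$$
A choice $h=\sqrt{L/\Lambda}+O(1)$ makes the loss at most $\varepsilon$. □

### 4.3 Genericity of the assumptions

Some nondegeneracy is necessary. For example, if $\Gamma=0$ the agents decouple and need no memory.

**Theorem 5.** *Fix $n,m\ge1$, $N\ge2$ and $\rho\in(0,1)$. Assumptions 2 and 3 hold for Lebesgue almost every $(A,B,C,D,Q,R,\Gamma,x_0)$ satisfying Assumption 1.*

*Proof.* The map $(Q,\Gamma)\mapsto(Q,\bar Q)$ is a submersion wherever $Q$ and $I-\Gamma$ are invertible. So it suffices to prove the claim for almost every $\theta\in\Theta$.

The set $\Theta$ is connected. Indeed, the inequalities in Assumption 1 are convex in $(Q,\bar Q,R,X)$, so these matrices can be moved to $(I,I,I,0)$. We can then scale $(A,C)$ to zero while scaling the stabilizing gain by the same factor. Finally we scale $(B,D,x_0)$ to zero.

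*Assumption 2.* By Lemma 1, this assumption requires countably many real-analytic functions on $\Theta$ to be nonzero. They are determinants, discriminants and resultants. For the derivative condition, use the resultant of $\chi(\cdot,0)$ and $\partial_s\chi(\cdot,0)$, where $\chi(\lambda,s)=\det(\lambda I-\mathsf A(s))$. It suffices to give, for each function, one point at which it is nonzero. Take $Q=I$, $\bar Q=2I$ and $R=I$, and let $S$ be the cyclic shift on $\mathbb R^n$.

If $B=D=0$, then $A_d=A$ and $C_d=C$. The choice $A=C=S/2$ satisfies (i). The point
$$\theta_*:\qquad B=D=0,\quad A=S/2,\quad C=Se_1e_1^T/2,\quad x_0=\mathbf 1$$
satisfies (ii), because the vectors in that condition are $2^{-n}S^{n-i}e_1$.

For (iii), take $C=D=0$, $B=\sqrt\tau\,\mathbf 1e_1^T$ and $A=\operatorname{diag}(a_i)$ with distinct $a_i\in(0,1)$. The levels of (5) decouple. Their weights are $qI$ with $q=1+(1+(N-1)s)/N$ and $s=\rho^d$. With $t=\tau q$, the matrix $Y=\tau P_d$ solves
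$$Y=tI+A^TY(I+\mathbf 1\mathbf 1^TY)^{-1}A.$$
Thus $Y=t(I-A^2)^{-1}+O(t^2)$, analytically in $t$. The closed-loop matrix $(I+\mathbf 1\mathbf 1^TY)^{-1}A$ has eigenvalues
$$a_i-\frac{a_i}{1-a_i^2}\,t+O(t^2).$$
For small $\tau$, they stay in disjoint intervals and have nonzero derivatives on $0\le t\le2\tau$. This gives (iii).

*Assumption 3.* At $\theta_*$ and time $k=nh$, each coordinate of $\hat x_k$ is $2^{-k}\prod(1+w_t)$, with the product over one residue class of $t$ modulo $n$. So $2^kY_h$ lists the elementary symmetric polynomials in $n$ disjoint groups of $h$ variables. Their Jacobian determinant is, up to sign, a product of Vandermonde determinants. Hence some monomial has coefficient $\pm2^{-k^2}$ in $\det(\partial Y_h/\partial w)$. Let $\psi_h(\theta)$ be the coefficient of that monomial for general $\theta$.

Let $\Omega$ be the union of the complex balls in Lemma 1. It is connected. The extensions agree on overlaps, since two intersecting balls with real centers meet in a convex set containing a real open set. Thus $\psi_h$ is holomorphic on $\Omega$.

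Locally on $\Omega$, (8) shows that the moduli of the coefficients of each Jacobian entry sum to at most $c^k$. Hence $|\psi_h|\le k!\,c^{k^2}\le e^{ch^2}$. It follows that
$$U=\sum_{i\ge1}i^{-2}\,h_i^{-2}\log|\psi_{h_i}|,\qquad h_i=i^3,$$
is plurisubharmonic. Indeed, up to an additive constant it is locally a decreasing limit of plurisubharmonic functions. Moreover, $U(\theta_*)$ is finite.

A plurisubharmonic function on a connected open set, if not identically $-\infty$, is finite at almost every real point. This standard fact follows by Fubini's theorem from the fact that planar polar sets have zero length; see [18] for background.

At a real point with $U>-\infty$, the terms of the series are bounded below. So $h_i^{-3}\log\kappa_{h_i}\ge-c\,i^2/h_i=-c/i$, which gives Assumption 3. □

## 5 Example

We verify all assumptions directly for the scalar family
$$n=m=1,\quad D=0,\quad ABx_0\ne0,\quad0<|C|<1,\quad Q,R>0,\quad\Gamma\notin\{0,1,2\}.$$
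One member is $A=B=Q=R=x_0=1$ with $C=\Gamma=1/2$.

Assumption 1 holds with $K=-A/B$ and $X=0$. We have $C_d=C$ and $A_d=AR/(R+B^2P_d)\ne0$, so Assumption 2(i) and (ii) hold.

Subtracting two levels of (5) gives
$$(1-A_dA_e)(P_d-P_e)=Q_d-Q_e+C^2(P_{d+1}-P_{e+1}).$$
Iterate this identity. The remainder tends to zero because $A_\infty^2+C^2<1$. For $d<e\le\infty$, the difference $P_d-P_e$ is therefore nonzero, with the sign of $\bar Q-Q$. Also,
$$P'(0)=\frac{(N-1)(\bar Q-Q)}{N(1-A_\infty^2-\rho C^2)}\ne0.$$
This proves Assumption 2(iii).

For Assumption 3, order monomials lexicographically with $w_0>w_1>\cdots$. The leading term of $\hat x_h^{[d]}$ is $A_d^{h-d}C^dx_0\,w_0\cdots w_{d-1}$. Multiply column $t$ of the Jacobian by $w_t$ and expand by rows. Each choice of one term from every $\hat x_h^{[d]}$ contributes the product of those terms times the determinant of their exponent vectors.

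The largest product arises only from the leading terms, whose exponent matrix is unitriangular. Hence
$$\kappa_h\ge\prod_{d=1}^h|A_d^{h-d}C^dx_0|\ge e^{-ch^2}.$$
Both memory laws thus hold for every member of the family, every $N\ge2$ and every $\rho\in(0,1)$.

## 6 Conclusion

Under Assumption 1, the two-gain form of the optimum in [1] fails for almost all data at any fixed correlation $\rho\in(0,1)$. The memory needed to replace it is $n\sqrt{L/\Lambda}+O(1)$ states for linear strategies, and $(n/3+o(1))L^{3/2}\Lambda^{-1/2}$ units of entropy for digital strategies. These laws describe $\varepsilon\to0$ with the data, $N$ and $\rho$ fixed. We do not know whether the factor $2/3$ for Lipschitz controllers is attained.

## References

[1] L. Guo, B.-C. Wang, G. Wang. Decentralized strategies for finite population LQG social control: a reinforcement learning approach. arXiv:2608.30244, 2026.

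[2] M. Huang, P. E. Caines, R. P. Malhamé. Social optima in mean field LQG control: centralized and decentralized strategies. *IEEE Trans. Automat. Control* 57, 2012.

[3] B.-C. Wang, H. Zhang, M. Fu, Y. Liang. Decentralized strategies for finite population linear-quadratic-Gaussian games and teams. *Automatica*, 2023. arXiv:2206.05754.

[4] Y. Liang, B.-C. Wang, H. Zhang. Discrete-time indefinite linear-quadratic mean field games and control: the finite-population case. *Automatica*, 2024.

[5] R. M. Townsend. Forecasting the forecasts of others. *J. Political Economy* 91, 1983.

[6] P. Whittle, J. Rudge. The optimal linear solution of a symmetric team control problem. *J. Appl. Probab.* 11, 1974.

[7] J. Arabneydi, A. Mahajan. Linear quadratic mean field teams: optimal and approximately optimal decentralized solutions. arXiv:1609.00056.

[8] M. Kashyap, L. Lessard. Explicit agent-level optimal cooperative controllers for dynamically decoupled systems with output feedback. arXiv:1906.09297.

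[9] T. Tottori, T. J. Kobayashi. Mean-field control approach to decentralized stochastic control with finite-dimensional memories. arXiv:2209.05067.

[10] E. Bayraktar, A. D. Kara. Mean-field control with a common hidden state under decentralized observations. arXiv:2606.19639.

[11] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[12] M. Fliess. Matrices de Hankel. *J. Math. Pures Appl.* 53, 1974.

[13] B. Balle, P. Panangaden, D. Precup. Singular value automata and approximate minimization. arXiv:1711.05994.

[14] S. D. Fisher, C. A. Micchelli. The n-width of sets of analytic functions. *Duke Math. J.* 47, 1980.

[15] T. M. Cover, J. A. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[16] K. Mahler. On some inequalities for polynomials in several variables. *J. London Math. Soc.* 37, 1962.

[17] V. Drăgan, T. Morozan, A.-M. Stoica. *Mathematical Methods in Robust Control of Discrete-Time Linear Stochastic Systems*. Springer, 2010.

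[18] M. Klimek. *Pluripotential Theory*. Oxford University Press, 1991.
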